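\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Entropy lower bounds for random state ensembles\\ induced by monotone metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bogoliubov-Kubo-Mori (BKM) ensemble of $m\times m$ density matrices has asymptotic average entropy $\ln m-0.7703\ldots$, below that of the Hilbert-Schmidt and Bures-Hall ensembles. We study how far this value can be lowered by other monotone metrics of finite volume. Under a convexity condition, satisfied by the Bures, BKM and Wigner-Yanase-Dyson metrics, we find the exact infimum in every dimension. It is the average entropy of a Muttalib-Borodin ensemble of rank about $m/\sqrt3$, and equals $\ln m-(3-\ln3)/2+o(1)$. An explicit family of metrics approaches it uniformly in $m$. Without the convexity condition, the same rank is still the smallest on which the ensembles can concentrate, and the average entropy is at least $\ln m-1.2162-o(1)$. An example with $m=3$ shows that the exact formula for the infimum needs the condition.

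\medskip\noindent\textbf{Keywords:} monotone metrics; Bogoliubov-Kubo-Mori ensemble; Muttalib-Borodin ensemble; majorization; random matrices; von Neumann entropy
\end{abstract}

\section{Introduction and main results}\label{sec:main}

A Riemannian metric of finite volume on the space of density matrices defines a model of generic quantum states, and also a quantum Jeffreys prior. Different metrics disagree on how mixed a generic state is, and hence on how entangled its purification is. For a state with spectrum $\lambda_1\ge\dots\ge\lambda_m$, $m\ge2$, this is measured by the von Neumann entropy
\begin{equation}
S=-\sum_{i=1}^m\lambda_i\ln\lambda_i .
\end{equation}

As $m\to\infty$, the deficit $\ln m-\E[S]$ tends to $1/2$ for the Hilbert-Schmidt ensemble~\cite{Page} and to $\ln2$ for the Bures-Hall ensemble~\cite{SK,Wei}. Miller~\cite{Miller} introduced the ensemble of the Bogoliubov-Kubo-Mori (BKM) metric and found the larger deficit $\gamma+\ln2-1/2\approx0.7704$. Sohail and Wei~\cite{SW} computed its average entropy exactly; a second derivation is in~\cite{HWWF}. Evaluating their formula, they observed that BKM remains the least mixed of the three ensembles in finite dimensions. The present work asks how much further the average entropy can be lowered.

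We consider the monotone metrics, those that contract under all quantum channels. By Petz's theorem~\cite{Petz} they are, up to a constant factor,
\begin{equation}
\dd s^2=\sum_{i,j=1}^m\frac{|\mathrm{d}\rho_{ij}|^2}{M(\lambda_i,\lambda_j)},\qquad M(x,y)=yf(x/y),
\end{equation}
where $f>0$ is operator monotone, $f(1)=1$ and $f(t)=tf(1/t)$. The Bures and BKM metrics have $f(t)=(1+t)/2$ and $f(t)=(t-1)/\ln t$. The ensemble of $f$ has eigenvalue density proportional to
\begin{equation}\label{eq:ens}
\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{M(\lambda_i,\lambda_j)}\prod_{i=1}^m\lambda_i^{\alpha}.
\end{equation}
The Riemannian volume is the case $\alpha=-1/2$. As in~\cite{SW}, we allow any $\alpha>-1$ and put
\begin{equation}
\beta=m\Big(\alpha+\frac{m+1}{2}\Big).
\end{equation}
Let $\mathcal F=\mathcal F(m,\alpha)$ be the set of $f$ for which~\eqref{eq:ens} is normalizable, and let $\PP_f$ and $\E_f$ refer to the resulting law of $\lambda$. Normalizability is a real restriction: the largest monotone metric, $f(t)=2t/(1+t)$, has infinite volume. For qubits, Andai~\cite{Andai} characterized the metrics of finite volume, and Slater~\cite{Slater} ranked several of the priors by a Bayesian test. We know of no earlier bound on the average entropy that is uniform over the metrics.

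We say that $f$ is of \emph{convex type} if
\begin{equation}\label{eq:V}
V(u)=\ln\frac{(1+\ee^u)f(\ee^u)}{2\ee^u}
\end{equation}
is convex on $\mathbb R$, and write $\mathcal C$ for the set of such $f$ in $\mathcal F$. The Bures, BKM, Morozova-Chentsov and Wigner-Yanase-Dyson metrics are all of convex type, see Appendix~\ref{app:ex}.

The extremal ensembles are in general not of full rank. For an integer $N\ge1$ with
\begin{equation}\label{eq:a}
a_N=\frac{\beta}{N}-\frac32(N-1)>0,
\end{equation}
consider the Muttalib-Borodin density~\cite{Muttalib,Borodin}
\begin{equation}\label{eq:q}
q_N(x)\propto\prod_{1\le i<j\le N}(x_i-x_j)(x_i^2-x_j^2)\prod_{i=1}^Nx_i^{a_N-1}\ee^{-x_i},\qquad x_1>\dots>x_N>0 .
\end{equation}
Let $Q_N$ be the law of $x/\sum_ix_i$, completed by zeros when necessary. Lemma~\ref{l:s} shows that its average entropy is
\begin{equation}\label{eq:s}
s_N=\psi_0(\beta+1)+1-\sum_{j=0}^{N-1}w_j\Big(\psi_0(a_N+2j+1)+\tfrac12\psi_0\big(j+\tfrac32\big)-\tfrac12\psi_0\big(N-j-\tfrac12\big)\Big),
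\end{equation}
where $\psi_0$ is the digamma function and, in Pochhammer notation,
\begin{equation}
w_j=\frac{a_N+2j}{\beta}\,\frac{(3/2)_j\,(1/2)_{N-1-j}}{j!\,(N-1-j)!}.
\end{equation}
Two ranks will matter. The first is
\begin{equation}\label{eq:n}
n=\max\{N\le m:\ 3N(N-1)<2\beta\}.
\end{equation}
The second is $n_0=\max\{1,\lfloor(m+2\alpha+1)/3\rfloor\}$ if $\alpha\le m-2$, and $n_0=n=m$ if $\alpha>m-2$. For fixed $\alpha$ and large $m$ one has $n\sim m/\sqrt3$ and $n_0\sim m/3$.

For two laws of ordered spectra, write $P\preceq Q$ if there is a coupling of $\lambda\sim P$ and $\lambda'\sim Q$ in which $\lambda'$ majorizes $\lambda$, that is, $\sum_{i\le r}\lambda_i\le\sum_{i\le r}\lambda_i'$ for all $r$. This relation orders the von Neumann entropy, all R\'enyi entropies and the purity at once.

\begin{proposition}\label{p:maj}
Let $m\ge2$ and $\alpha>-1$.
\begin{itemize}
\item[(a)] $\PP_f\preceq Q_n$ for every $f\in\mathcal C$.
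\item[(b)] $\PP_f\preceq Q_{n_0}$ for every $f\in\mathcal F$.
\end{itemize}
\end{proposition}

Section~\ref{sec:maj} contains the proof. To see that part (a) is optimal, define for $\eps>0$
\begin{equation}\label{eq:feps}
f_\eps(t)=\frac{1+t}{2}\exp\left(-\int_0^1\frac{(1-v)(1-t)^2}{(1+v)(v+t)(1+vt)}\,v^{\eps}\dd v\right).
\end{equation}

\begin{proposition}\label{p:rank}
Let $m\ge2$ and $\alpha>-1$.
\begin{itemize}
\item[(a)] There is a constant $C=C(m,\alpha)$ such that $\PP_f(\lambda_n\le t)\le Ct^{a_n}$ for all $t>0$ and all $f\in\mathcal F$.
\item[(b)] Each $f_\eps$ belongs to $\mathcal C$, and $\PP_{f_\eps}\to Q_n$ weakly as $\eps\to0$.
\end{itemize}
\end{proposition}

This is proved in Section~\ref{sec:rank}. Part (a) assumes no convexity. Thus $n$ is exactly the smallest rank on which a sequence of monotone-metric ensembles can concentrate. For instance, Riemannian volumes can concentrate on pure states only when $m=2$. The two propositions give our main result, proved in Section~\ref{sec:cor}.

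\begin{corollary}\label{c:main}
For all $m\ge2$ and $\alpha>-1$,
\begin{equation}\label{eq:main}
\inf_{f\in\mathcal C}\E_f[S]=s_n,\qquad s_{n_0}\le\inf_{f\in\mathcal F}\E_f[S]\le s_n,
\end{equation}
and the average entropy of the BKM ensemble is strictly larger than $s_n$. For fixed $\alpha$,
\begin{align}
\lim_{m\to\infty}(\ln m-s_n)&=\frac{3-\ln3}{2}\approx0.9507,\label{eq:lim1}\\
\lim_{m\to\infty}(\ln m-s_{n_0})&=\ln\frac{4+\sqrt{15}}{3}+\frac{17-4\sqrt{15}}{6}\approx1.2162.\label{eq:lim2}
\end{align}
\end{corollary}

For $\alpha=-1/2$, the first cases compare with the BKM formula of~\cite{SW} as follows.

\medskip
$\blacktriangleright\ m=2$:\quad $n=1$ and $s_n=0$, against $0.153$ for BKM.

$\blacktriangleright\ m=3$:\quad $n=2$ and $s_n\approx0.284$, against $0.435$ for BKM.

$\blacktriangleright\ m=4$:\quad $n=2$ and $s_n\approx0.484$, against $0.677$ for BKM.
\medskip

In large dimension the gain over BKM is about $0.180$, more than twice the gain of BKM over Bures-Hall. The metric need not be tuned to the dimension, as we show in Section~\ref{sec:unif}.

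\begin{proposition}\label{p:unif}
For each fixed $\alpha>-1$,
\[
\lim_{\eps\to0}\ \sup_{m\ge2}\big(\E_{f_\eps}[S]-s_n\big)=0 .
\]
\end{proposition}

The equality in~\eqref{eq:main} does not extend to $\mathcal F$ in general: Appendix~\ref{app:nec} gives an $f\in\mathcal F(3,-1/2)$ with $\E_f[S]<s_n$. Over all monotone metrics, the optimal asymptotic deficit lies between~\eqref{eq:lim1} and~\eqref{eq:lim2}, and we do not determine it.

\section{Derivation of the entropy bounds}

Section~\ref{sec:pre} collects three lemmas: a bound on the law of the largest eigenvalues, a criterion for majorization, and the evaluation of $s_N$. The remaining subsections prove the main results.

\subsection{Technical preliminaries}\label{sec:pre}

Write $\Omega_N=\{x_1>\dots>x_N>0\}$, $|x|=\sum_ix_i$, $\Delta(x)=\prod_{i<j}(x_i-x_j)$ and $u_i=\ln x_i$.

By Hansen's representation~\cite{Hansen,ACH}, the functions $f$ of Petz's theorem are precisely those obtained from~\eqref{eq:feps} on replacing $v^\eps$ by a measurable function of $v$ with values in $[0,1]$. Call this function $1-h(s)$, where $v=\ee^{-s}$, and let $\phi(u)=1/(1+\ee^{-u})$. Partial fractions turn the representation into
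\begin{equation}\label{eq:rep}
V(u)=\int_0^\infty h(s)\Lambda(u,s)\dd s,\qquad \Lambda(u,s)=\phi(u-s)+\phi(-u-s)-2\phi(-s).
\end{equation}
The Bures metric has $h=1$ and $V(u)=2\ln\cosh(u/2)$. In general $V$ is even, $V(0)=0$, and $V'$ is the convolution of $\phi'$ with the odd extension of $h$. Hence all derivatives of $V$ of positive order are bounded, and
\begin{equation}\label{eq:Vp}
0\le V'(u)\le\tanh(u/2),\qquad u\ge0 .
\end{equation}
For $f_\eps$ we have $h(s)=1-\ee^{-\eps s}$, whose odd extension has derivative $\eps\ee^{-\eps|s|}$. Therefore, for $u\ge0$,
\begin{equation}\label{eq:Veps}
0\le V''(u)\le\eps,\qquad V'(u)=1-\ee^{-\eps u}+\mathcal O(\eps),\qquad V(u)\ge2\ln\cosh(u/2)-1/\eps .
\end{equation}
The last bound, which uses $\Lambda\le1$, shows that~\eqref{eq:ens} is at most a multiple of the Bures-Hall density. So $f_\eps\in\mathcal C$ for all $m$ and $\alpha$.

For general $f$, the pair interaction $k(x,y)=(x-y)^2/M(x,y)$ satisfies
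\begin{equation}\label{eq:k}
\frac{2(x-y)^2}{x+y}\le k(x,y)=k_0(x,y)\,\ee^{-V(\ln(x/y))}\le k_0(x,y),\qquad k_0(x,y)=\frac{(x-y)^2(x+y)}{2xy}.
\end{equation}
For $x>y$ one has $x\partial_x\ln k_0=2+H$ and $y\partial_y\ln k_0=-1-H$, where
\begin{equation}
H(x,y)=\frac{2y}{x-y}-\frac{y}{x+y}.
\end{equation}
On $x>y\ge0$, the function $H$ is nonnegative, convex in $x$, and increasing and convex in $y$, with $H(x,0)=0$. By~\eqref{eq:Vp}, $k(x,y)$ increases in $x$ for $x>y$.

As in~\cite{SW}, we work with the unconstrained density
\begin{equation}
g(x)=\frac1Z\prod_{i<j}k(x_i,x_j)\prod_{i=1}^mx_i^\alpha\ee^{-x_i},\qquad x\in\Omega_m .
\end{equation}
By homogeneity, $|x|$ is gamma distributed with shape $\beta$ and independent of $\lambda=x/|x|\sim\PP_f$. The trace has the same two properties under $q_N$. In both cases the argument of~\cite[Lemma~1]{SW} gives
\begin{equation}\label{eq:ST}
\E\sum_ix_i\ln x_i=\beta\big(\psi_0(\beta+1)-\E[S]\big).
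\end{equation}
With $H_i=\sum_{j>i}H(x_i,x_j)-\sum_{j<i}H(x_j,x_i)$ and $G_N=a_N+3N$, differentiation gives
\begin{align}
1+x_i\partial_i\ln g&=2m+\alpha+2-3i-x_i+H_i-\sum_{j=1}^mV'(u_i-u_j),\label{eq:dg}\\
1+x_i\partial_i\ln q_N&=G_N-3i-x_i+H_i .\label{eq:dq}
\end{align}

We next integrate out the small eigenvalues. For $1\le N<m$ and $y\in\Omega_{m-N}$, set
\[
F_y(t)=\mathbf 1_{t>y_1}\prod_jk(t,y_j),\qquad \omega(\mathrm dy)=\prod_{i<j}k(y_i,y_j)\prod_jy_j^\alpha\dd y,
\]
\[
\Psi(x)=\int\ee^{-|y|}\prod_{i=1}^NF_y(x_i)\,\omega(\mathrm dy),\qquad I=\int F_y(1)^N\omega(\mathrm dy),\qquad d=\frac\beta N-\alpha-\frac{N+1}2 .
\]
For $N=m$ set $\Psi=I=1$ and $d=0$. The density of the $N$ largest coordinates under $g$ is
\begin{equation}\label{eq:pN}
p_N(x)=\frac{\Psi(x)}{Z}\prod_{i<j\le N}k(x_i,x_j)\prod_{i=1}^Nx_i^\alpha\ee^{-x_i}.
\end{equation}
Finally, let $\tilde q_N(x)=\prod_{i<j\le N}k_0(x_i,x_j)\prod_{i\le N}x_i^{\alpha+d}\ee^{-x_i}$. This is a constant multiple of the right side of~\eqref{eq:q}, and it is integrable if and only if $a_N>0$.

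\begin{lemma}\label{l:marg}
For $f\in\mathcal F$ and $1\le N\le m$, we have $I\le CZ$ with $C=C(m,\alpha)$, and
\begin{equation}\label{eq:hold}
\Psi(x)\le\int\prod_{i=1}^NF_y(x_i)\,\omega(\mathrm dy)\le I\prod_{i=1}^Nx_i^d,\qquad p_N\le\frac IZ\,\tilde q_N ,
\end{equation}
where the integral is read as $1$ if $N=m$.
\end{lemma}

\begin{proof}
Since $F_y$ is nondecreasing and $F_y(1)=0$ unless $y_1<1$, we have $\Psi(x)\ge\ee^{-m}I$ when $x_N\ge1$. Integrating~\eqref{eq:pN} over $\Omega_N\cap[1,2]^N$ and using the lower bound in~\eqref{eq:k} gives $I\le CZ$. Since $k$ is homogeneous of degree one, rescaling $y$ gives
\begin{equation}\label{eq:scale}
\int F_y(t)^N\omega(\mathrm dy)=I\,t^{Nd},\qquad t>0 .
\end{equation}
H\"older's inequality with $N$ equal exponents, followed by $k\le k_0$, proves~\eqref{eq:hold}.
\end{proof}

In the next two lemmas, $\beta>0$ is arbitrary and $a_N$ is given by~\eqref{eq:a}. For a smooth positive density $p$ on $\Omega_L$, define
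\[
\sigma_r=\sum_{i\le r}x_i,\qquad b_r^p=\sum_{i\le r}(1+x_i\partial_i\ln p),\qquad B_r(\sigma)=\sum_{i\le r}(G_N-3i)-\sigma_r+\sum_{i\le r<j\le L}H(x_i,x_j).
\]
By~\eqref{eq:dq}, $b_r^{q_N}=B_r$ for $r<N$, and appending zero coordinates does not change $B_r$.

\begin{lemma}\label{l:cmp}
Let $1\le N\le L$ and $a_N>0$. Let $p$ be a smooth positive probability density on $\Omega_L$ such that $\ee^{|x|}p(x)$ is homogeneous of degree $\beta-L$ and, for some $C$, $p(x)\le C\Delta(x)^2x_L^{-C}$ on $|x|=1$. If $b_r^p\le B_r$ for $1\le r<N$, then the law $P$ of $x/|x|$ under $p$ satisfies $P\preceq Q_N$.
\end{lemma}

The proof couples two diffusions. The coupling of the noises is that of the branching flows of Dawson and Li~\cite{DL}, and the drifts are compared by the usual argument for quasi-monotone systems, cf.~\cite{GM}.

\begin{proof}
The case $N=1$ is trivial, so assume $N\ge2$, and hence $\beta>3$. For $\delta>0$ take the probability densities $p_\delta\propto p\,\ee^{-\delta x_1/x_L}$ and $q_\delta\propto q_N\,\ee^{-\delta/x_N}$. We prime the variables of $q_\delta$ and put $x_j'=0$ for $N<j\le L$. The hypotheses and Euler's identity give
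\begin{equation}\label{eq:drifts}
b_r^{p_\delta}\le B_r(\sigma),\quad b_r^{q_\delta}=B_r(\sigma')\quad(r<N),\qquad b_L^{p_\delta}=\beta-\sigma_L,\quad b_N^{q_\delta}\ge\beta-\sigma_L' .
\end{equation}

Consider the diffusion on $\Omega_L$, killed on exit, with generator
\[
\sum_i\big(x_i\partial_i^2+(1+x_i\partial_i\ln p_\delta)\partial_i\big).
\]
Its Dirichlet form is the closure of $\int\sum_ix_i(\partial_i\chi)^2p_\delta$ on $C_c^\infty(\Omega_L)$. In the coordinates $|x|$ and $x/|x|$, the density is bounded by a multiple of a gamma density of shape greater than $3$ times the squared distance from $x/|x|$ to the boundary of the ordered simplex. Cutting off at distance $\eta$ from that boundary, and outside $\eta\le|x|\le1/\eta$, gives functions $\chi_\eta\to1$ of energy $\mathcal O(\eta)$. The diffusion therefore never exits~\cite[Section~1.6]{FOT}. Only constants have zero energy, so by the spectral theorem its law converges to $p_\delta$ from any bounded, compactly supported initial density. All of this applies to $q_\delta$ on $\Omega_N$ as well.

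The partial sums $\sigma_r$ have drifts $b_r^{p_\delta}$ and covariations $2\min(\sigma_r,\sigma_l)\dd t$, and similarly for $\sigma'$. We couple the two diffusions by prescribing
\[
\mathrm d\langle\sigma_r,\sigma_l'\rangle=2\min(\sigma_r,\sigma_l')\dd t .
\]
The kernel $\min$ is continuous and positive semidefinite, so the joint martingale problem has a solution up to the exit time from $\Omega_L\times\Omega_N$~\cite[Chapter~6]{SV}. By local uniqueness each component is the diffusion described above, so the exit time is infinite. We start from bounded, compactly supported densities for which $|x|\le x_1'$ always holds.

Put $Y_r=\sigma_r-\sigma_r'$, so that $Y_r(0)\le0$ and $\mathrm d\langle Y_r\rangle=2|Y_r|\dd t$. The local time of $Y_r$ at zero vanishes~\cite[Lemma~IX.3.3]{RY}, and Tanaka's formula gives $\mathrm dY_r^+=\mathbf 1_{Y_r>0}\dd Y_r$. Let $Y=Y_L^++\sum_{r<N}Y_r^+$. Since $Y_r\le Y_L$ for $r\ge N$, we have $Y_r\le Y$ for all $r$.

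Suppose that $r<N$ and $Y_r>0$, and let $\tau_l=\min(\sigma_l,\sigma_l')$. This sequence is nondecreasing and concave, with $\tau\le\sigma'$ and $\tau_r=\sigma_r'$. Its increments $v_l$ therefore have three properties:
\begin{itemize}
\item $v_r\ge x_r'>x_{r+1}'\ge v_{r+1}$;
\item $(v_1,\dots,v_r)$ is majorized by $(x_1',\dots,x_r')$;
\item $(v_{r+1},\dots,v_L)$ is weakly submajorized by $(x_{r+1}',\dots,x_L')$.
\end{itemize}
Replace first the lower block of $v$ and then the upper block by those of $x'$. The convexity and monotonicity of $H$ give $B_r(\tau)\le B_r(\sigma')$, see~\cite[Section~3.C]{MOA}. Moreover, $B_r$ is Lipschitz on any bounded set of nondecreasing concave sequences whose $r$-th and $(r+1)$-th increments differ by at least a fixed amount. Hence, while $(x,x')$ stays in a compact set,
\[
B_r(\sigma)-B_r(\sigma')\le B_r(\sigma)-B_r(\tau)\le C'Y .
\]
By~\eqref{eq:drifts} the drift of $Y_L$ is at most $-Y_L$. Gronwall's inequality for the stopped expectation of $Y$ now shows that $Y=0$ at all times.

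Let $t\to\infty$ and then $\delta\to0$ along subsequences. By tightness we obtain a coupling of $p$ and $q_N$ with $\sigma_r\le\sigma_r'$ for all $r$. Both traces have mean $\beta$, so they are almost surely equal. Dividing by the trace proves the lemma.
\end{proof}

\begin{lemma}\label{l:s}
If $a_N>0$, the average entropy of $Q_N$ is~\eqref{eq:s}, and $s_1\le\dots\le s_N$. If $N\to\infty$ and $\beta$ varies so that $a_N/N\to\kappa\in[0,\infty)$, then
\begin{equation}\label{eq:slim}
s_N-\ln N\to1+\ln\Big(\kappa+\frac32\Big)-\frac2\pi\int_0^1\frac{\kappa+2t}{\kappa+3/2}\sqrt{\frac t{1-t}}\Big(\ln(\kappa+2t)+\frac12\ln\frac t{1-t}\Big)\dd t .
\end{equation}
\end{lemma}

\begin{proof}
We obtain the spectral moments from the normalization constant, following the route of~\cite{SW}; see~\cite{FW} for related Muttalib-Borodin computations. Put $c_j=a_N+2j$ for $0\le j<N$, so that $q_N\propto\Delta(x)\det(x_i^{c_j-1})\ee^{-|x|}$. For any positive exponents $c_j$, Andr\'eief's identity shows that the integral of this expression is, up to a fixed sign, $\det(\Gamma(c_j+i-1))=\pm\Delta(c)\prod_j\Gamma(c_j)$. Multiplying the determinant by $\sum_ix_i^l$ shifts one exponent at a time by $l$. Thus
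\[
\E\sum_ix_i^l=\sum_{j=0}^{N-1}\frac{\Gamma(c_j+l)}{\Gamma(c_j)}\prod_{i\ne j}\frac{c_j-c_i+l}{c_j-c_i}.
\]
At $l=1$ the $j$-th term is $\beta w_j$, so $\sum_jw_j=1$. The logarithmic derivative of that term at $l=1$ is
\[
\psi_0(c_j+1)+\sum_{i\ne j}\frac1{2(j-i)+1}=\psi_0(c_j+1)+\tfrac12\psi_0\big(j+\tfrac32\big)-\tfrac12\psi_0\big(N-j-\tfrac12\big)-1 .
\]
Now~\eqref{eq:ST} gives~\eqref{eq:s}. Stirling's formula with $t=j/N$ gives~\eqref{eq:slim}, where the bound $w_j\le CN^{-1}\sqrt{(j+1)/(N-j)}$ controls both ends of the sum.

Finally, $G_{N-1}-G_N=a_N/(N-1)>0$ for $N\ge2$. Lemma~\ref{l:cmp} with $p=q_N$ then gives $Q_N\preceq Q_{N-1}$, so $s_{N-1}\le s_N$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:maj}}\label{sec:maj}

\begin{proof}
We begin with (b). Sum~\eqref{eq:dg} over $i\le r$. The terms $V'(u_i-u_j)$ with $j\le r$ cancel, and those with $j>r$ are nonnegative. Hence $b_r^g\le B_r$ as soon as
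\[
G_N-(2m+\alpha+2)=\frac{(m-N)(m+2\alpha+1-3N)}{2N}\ge0 .
\]
Apart from the trivial case $n_0=1$, the choice $N=n_0$ satisfies this inequality and $a_N>0$. The growth condition of Lemma~\ref{l:cmp} follows from~\eqref{eq:k}. This proves (b), and also (a) when $n=m$ or $n=1$.

For (a), assume $2\le n<m$. Split a sample of $g$ into its $n$ largest coordinates $x$ and the remaining coordinates $y$. Distribute the mass of $y$ equally over $x$:
\[
z_i=x_i+c,\qquad c=|y|/n,\qquad 1\le i\le n .
\]
The vector $(z,0)$ majorizes $(x,y)$. It therefore suffices to apply Lemma~\ref{l:cmp}, with $L=N=n$, to the density of $z$, which is
\begin{equation}\label{eq:pz}
p(z)=\frac{\ee^{-|z|}\Delta(z)^2}{Z}\int\prod_{i<j\le n}\frac1{M(x_i,x_j)}\prod_{i=1}^nx_i^\alpha F_y(x_i)\,\omega(\mathrm dy),\qquad x_i=z_i-c .
\end{equation}

We first check the regularity hypotheses. Homogeneity is inherited from $g$. On the support of the integrand, $nz_i/m\le x_i\le z_i$, so~\eqref{eq:k} and~\eqref{eq:hold} give $p\le Cq_n$. The substitution $y=z_nv$ makes the domain of integration independent of $z$. Since the derivatives of $V$ are bounded, every $z$-derivative of the integrand is then locally dominated by a multiple of $F_v(2)^n$, which is integrable by~\eqref{eq:scale}. So $p$ is smooth.

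The integrand in~\eqref{eq:pz} vanishes to second order at $x_n=y_1$. We may therefore differentiate once at fixed $y$ without a boundary term, and obtain
\begin{equation}\label{eq:J}
z_i\partial_i\ln(p/q_n)=\E[J(x_i)\mid z]+\tfrac32-a_n .
\end{equation}
Here, with $D(t,x)=t\partial_t\ln M(t,x)$ and noting that $D(t,t)=1/2$,
\begin{align*}
J(t)&=\Big(1+\frac ct\Big)A(t)-\sum_{j=1}^n\frac{t+c}{t+x_j+2c},\\
A(t)&=\alpha+\frac12-\sum_{j=1}^nD(t,x_j)+\sum_{j=1}^{m-n}\Big(\frac{2t}{t-y_j}-D(t,y_j)\Big).
\end{align*}
We claim that $J$ is nonincreasing on $t>y_1$ for every $(x,y)$. If so, the numbers~\eqref{eq:J} are nondecreasing in $i$. They sum to zero because $p/q_n$ is homogeneous of degree zero. Their partial sums are then nonpositive, which is the required inequality $b_r^p\le B_r$.

To prove the claim, note that $D(t,x)=x/(t+x)+V'(\ln(t/x))$. By~\eqref{eq:Vp} and the convexity of $V$,
\[
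D(t,x)\le\frac{\max(t,x)}{t+x},\qquad t\partial_tD(t,x)\ge-\frac{tx}{(t+x)^2}.
\]
Put $\eta=c/t$, $\theta_j=t/(t+x_j)$ and $\tau_j=y_j/t$, so that $\sum_j\tau_j=n\eta$. The $j$-th term of the last sum in $A$ is at least $2/(1-\tau_j)-1/(1+\tau_j)\ge1+3\tau_j$. Applying $t\partial_t$ to that term gives at most $-2\tau_j/(1-\tau_j)^2+\tau_j/(1+\tau_j)^2\le-\tau_j$. Hence
\[
A\ge m+\alpha+\frac12-n+3n\eta-\sum_{j=1}^n\max(\theta_j,1-\theta_j),\qquad tA'\le\sum_{j=1}^n\theta_j(1-\theta_j)-n\eta .
\]
Also, since $(1+2\eta\theta_j)^{-2}\ge1-4\eta\theta_j$,
\[
t\partial_t\frac{t+c}{t+x_j+2c}=\frac{\theta_j(1-\theta_j+\eta\theta_j)}{(1+2\eta\theta_j)^2}\ge\theta_j(1-\theta_j)+\eta(4\theta_j^3-3\theta_j^2)-4\eta^2 .
\]
Insert these three bounds into
\[
tJ'=(1+\eta)\,tA'-\eta A-\sum_{j=1}^nt\partial_t\frac{t+c}{t+x_j+2c}.
\]
The terms of order $\eta^0$ and $\eta^2$ cancel, leaving
\[
tJ'\le\eta\Big(\sum_{j=1}^nR(\theta_j)-m-\alpha-\frac12\Big),\qquad R(\theta)=\theta+2\theta^2-4\theta^3+\max(\theta,1-\theta).
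\]
For $\theta\le1/2$ we have $R=1+2\theta^2(1-2\theta)\le29/27$. For $\theta=1/2+v$ with $v\ge0$ we have $R=(1-4v^2)(1+v)\le17/16$. On the other hand, since $n\ge2$,
\[
\Big(m+\alpha+\frac12\Big)^2\ge2\beta>3n(n-1)\ge\frac32n^2>\Big(\frac{29}{27}n\Big)^2 .
\]
Thus $J'\le0$, which proves the claim and the proposition.
\end{proof}

\subsection{Proof of Proposition~\ref{p:rank}}\label{sec:rank}

\begin{proof}
Lemma~\ref{l:marg} gives $p_n\le Cq_n$ with $C$ independent of $f$. Hence the event $x_n\le t$ has probability at most $C't^{a_n}$. It contains the intersection of the independent events $\lambda_n\le t$ and $|x|\le1$, which proves (a).

For (b), we already know that $f_\eps\in\mathcal C$. The unconstrained ensembles are tight on $[0,\infty)^m$, because the law of the trace is fixed. Take any sequence $\eps\to0$ along which they converge, and let $N$ be the largest index such that $x_N>0$ with positive probability in the limit. Part (a) gives $N\ge n$. Since $\tilde q_N$ is locally bounded on $(0,\infty)^N$, the last inequality in~\eqref{eq:hold} shows that $I/Z$ stays away from zero. By Lemma~\ref{l:marg} we may assume that $I/Z\to c_0\in(0,\infty)$. We show that
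\begin{equation}\label{eq:psilim}
\Psi(x)/I\to\prod_{i=1}^Nx_i^d,\qquad x\in\Omega_N .
\end{equation}

This is trivial if $N=m$. Otherwise, let $\mu(\mathrm dy)=F_y(1)^N\omega(\mathrm dy)/I$, a probability measure depending on $\eps$. Integration over $[1,2]^N$, as in Lemma~\ref{l:marg}, shows that the event $x_{N+1}>\eta$ has probability at least a fixed multiple of $(I/Z)\,\mu(y_1>\eta)$. Since $x_{N+1}\to0$ in probability, $y_1\to0$ in $\mu$-probability. By~\eqref{eq:k} and~\eqref{eq:Veps}, for each fixed $t>0$,
\begin{equation}\label{eq:xi}
\frac{F_y(t)}{F_y(1)}=t^{\xi}+o(1)\ \text{ in $\mu$-probability},\qquad \xi=\sum_j\big(2-V'(-\ln y_j)\big)\in[0,2m].
\end{equation}
For $t<1$ this ratio is at most one, and by~\eqref{eq:scale} its $N$-th power has mean $t^{Nd}$. Applying this at $t$ and $t^2$ shows that $t^{N\xi}\to t^{Nd}$ in mean square. Hence $\xi\to d$ in $\mu$-probability. Rescaling $y$ by $x_N$ gives
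\begin{equation}\label{eq:cond}
\frac{\Psi(x)}I=x_N^{Nd}\int\ee^{-x_N|y|}\prod_{i=1}^N\frac{F_y(x_i/x_N)}{F_y(1)}\,\mu(\mathrm dy).
\end{equation}
The integrand tends to $\prod_i(x_i/x_N)^d$ in probability. Fatou's lemma gives the lower bound in~\eqref{eq:psilim}, and~\eqref{eq:hold} gives the upper bound.

Since $k\to k_0$, it follows that $p_N\to c_0\tilde q_N$ pointwise. By Fatou's lemma $\tilde q_N$ is integrable, so $a_N>0$ and therefore $N=n$. Dominated convergence gives $c_0\tilde q_n=q_n$. Every subsequential limit is thus $q_n$ completed by zeros, which proves (b).
\end{proof}

\subsection{Proof of Corollary~\ref{c:main}}\label{sec:cor}

\begin{proof}
The entropy is continuous and strictly Schur concave. So Propositions~\ref{p:maj} and~\ref{p:rank}(b), with Lemma~\ref{l:s}, give~\eqref{eq:main}. If $f\in\mathcal C$ attains $s_n$, then $\PP_f=Q_n$. This forces $n=m$ and $V=0$, which excludes the BKM metric.

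Suppose that $\beta\to\infty$ and that $N$ is the largest integer with $a_N>0$. Then $a_N\le3$ and $3N\sim\sqrt{6\beta}$, so~\eqref{eq:slim} applies with $\kappa=0$. The weight in the integral is the beta density with parameters $(5/2,1/2)$. Under it, $\ln t$ and $\ln(1-t)$ have means $7/6-2\ln2$ and $-3/2-2\ln2$. The limit is $\ln3-3/2$, so
\begin{equation}\label{eq:smax}
\max_{N:\,a_N>0}s_N=\frac12\ln(6\beta)-\frac32+o(1),\qquad\beta\to\infty .
\end{equation}
With $\beta\sim m^2/2$ this is~\eqref{eq:lim1}.

For $N=n_0\sim m/3$ we have $\kappa=3$. The weight is now the mixture, in proportions $2/3$ and $1/3$, of the beta densities with parameters $(3/2,1/2)$ and $(5/2,1/2)$. So $\ln(t/(1-t))$ has mean $20/9$. Under $2t=1+\cos\vartheta$ the weight becomes proportional to $9+10\cos\vartheta+\cos2\vartheta$. With $\zeta=4-\sqrt{15}$ we have the Fourier series
\[
\ln(3+2t)=\ln(4+\cos\vartheta)=-\ln(2\zeta)+2\zeta\cos\vartheta-\zeta^2\cos2\vartheta+\cdots,
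\]
whose mean is $-\ln(2\zeta)+(20\zeta-\zeta^2)/18$. Substitution into~\eqref{eq:slim} gives~\eqref{eq:lim2}.
\end{proof}

\subsection{Proof of Proposition~\ref{p:unif}}\label{sec:unif}

\begin{proof}
By Proposition~\ref{p:rank}(b) and Corollary~\ref{c:main}, it suffices to show that
\begin{equation}\label{eq:goal}
\E_{f_\eps}[S]\le\ln m-\tfrac12(3-\ln3)+o(1)
\end{equation}
along any sequence with $m\to\infty$ and $\eps\to0$. We bound $x\sim g$ from below, coordinatewise, by a Muttalib-Borodin vector that carries almost all of the trace.

Put $u_0=\ln m-2/\sqrt\eps$, let $K$ be the number of indices $i\ge1$ with $u_i>u_0$, and define
\[
\Xi=\sum_{j>K}V'(u_0-u_j)\ge0,\qquad G=2m+\alpha+2-\Xi-2m\sqrt\eps .
\]
Let $N$ be the number of $i\le K$ with $3i<G$, and let $\beta'=\sum_{i\le N}(G-3i)=\mathcal O(m^2)$. These quantities depend only on $K$ and $(x_j)_{j>K}$.

We first bound $\E[\beta']$ from below. Take a smooth $\chi$ that is $0$ below $u_0$ and $1$ above $u_0+1/\sqrt\eps$, with $0\le\chi'\le2\sqrt\eps$, and write $\chi_i=\chi(u_i)$. Integration by parts in the variables $u_i$, which is justified because $g$ is at most a multiple of the Bures-Hall density, gives
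\[
\E\sum_i\big(\chi'(u_i)+\chi_i(1+x_i\partial_i\ln g)\big)=0 .
\]
Insert~\eqref{eq:dg}. Both $\sum_i\chi'(u_i)$ and $\sum_i(1-\chi_i)x_i$ are at most $m^2\sqrt\eps$. Since $H(x_i,x_j)\le2/(u_i-u_j)$ for $i<j$,
\[
\sum_i\chi_iH_i=\sum_{i<j}(\chi_i-\chi_j)H(x_i,x_j)\le2m^2\sqrt\eps .
\]
Finally $\sum_{i,j}\chi_iV'(u_i-u_j)\ge\Xi\sum_i\chi_i$, because the pairs $i,j\le K$ contribute a nonnegative amount and $V'$ is nondecreasing. As $\E|x|=\beta$, we obtain
\begin{equation}\label{eq:bp}
\E[\beta']\ge\beta-6m^2\sqrt\eps .
\end{equation}

Next, for $i\le K$, the bound $V''\le\eps$ gives
\[
\sum_jV'(u_i-u_j)\le\Xi+\eps m(u_i-u_0)\le\Xi+2m\sqrt\eps+\eps x_i .
\]
Condition on $K$, $N$ and $(x_j)_{j>N}$, and put $\tilde x=(1+\eps)x$. Let $q'$ be the density~\eqref{eq:q} with $\beta'$ in place of $\beta$. Its parameters are $a_N=G-3N>0$ and $G_N=G$. By~\eqref{eq:dg}, \eqref{eq:dq} and $H\ge0$, the conditional density of $(\tilde x_1,\dots,\tilde x_N)$ is $q'$ times a coordinatewise nondecreasing function on $\Omega_N$.

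The density $q'$ is multivariate totally positive of order two, because
\[
\partial_x\partial_y\ln\big((x-y)^2(x+y)\big)=\frac2{(x-y)^2}-\frac1{(x+y)^2}>0 .
\]
For such densities, increasing functions are positively correlated~\cite{KR}, so the conditional law stochastically dominates $q'$. Hence there is a coupling with $\tilde x_i\ge x_i'$ for all $i$, where $x'$ has conditional density $q'$ and is completed by zeros. If $N=0$, take $x'=0$. By~\eqref{eq:bp}, the remainder $\varrho=|\tilde x|-|x'|\ge0$ has mean $o(m^2)$, and $\E[\beta']\sim m^2/2$.

The function $\varphi(t)=t\ln(t/m)$ is convex and superadditive. By Jensen's inequality,
\[
\E\sum_i\varphi(\tilde x_i)\ge\E\sum_i\varphi(x_i')+\E[\varrho]\ln\frac{\E[\varrho]}{m^2}=\E\sum_i\varphi(x_i')-o(m^2).
\]
By~\eqref{eq:ST} and~\eqref{eq:smax} with $\beta'$ in place of $\beta$, and by Jensen's inequality again,
\[
\E\sum_i\varphi(x_i')\ge\E\Big[\frac{\beta'}2\Big(3+\ln\frac{\beta'}{6m^2}\Big)\Big]-o(m^2)\ge\frac{m^2}4(3-\ln12)-o(m^2).
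\]
On the other hand,~\eqref{eq:ST} gives
\[
\E\sum_i\varphi(\tilde x_i)=(1+\eps)\beta\big(\ln(m/2)-\E_{f_\eps}[S]+o(1)\big).
\]
The last three displays imply~\eqref{eq:goal}.
\end{proof}

\appendix
\section{The convexity condition}

\subsection{Metrics of convex type}\label{app:ex}

By~\eqref{eq:V}, $f$ is of convex type whenever $\ln f(\ee^u)$ is convex. This covers the power means $((1+t^p)/2)^{1/p}$ with $0<p\le1$, among them the Bures metric, and the BKM function $f_{\rm BKM}(t)=\int_0^1t^s\dd s$. The Morozova-Chentsov function $2f_{\rm BKM}(t)^2/(1+t)$ is then of convex type as well.

The Wigner-Yanase-Dyson functions
\[
f(t)=\frac{p(1-p)(t-1)^2}{(t^p-1)(t^{1-p}-1)},\qquad-1\le p\le2,
\]
are symmetric under $p\mapsto1-p$, so we may take $p\le1/2$. They have
\[
V''(u)=T(|p|)+T(1-p)-T(1)-T(2),\qquad T(c)=\frac{c^2}{4\sinh^2(cu/2)}.
\]
Since $T$ decreases in $c\ge0$, we have $V''\ge0$.

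\subsection{A metric of non-convex type below the bound}\label{app:nec}

\begin{proposition}
For $m=3$ and $\alpha=-1/2$, where $n=2$, there is an $f\in\mathcal F$ with $\E_f[S]<s_2$.
\end{proposition}

\begin{proof}
We first locate the smallest eigenvalue under $f_\eps$. Here $d=5/4$, so the limit $\xi\to d$ in Section~\ref{sec:rank} and~\eqref{eq:Veps} give $-\eps\ln y_1\to\ln4$ in $\mu$-probability. Given $(x_1,x_2)$, the density of $x_3/x_2$ with respect to $\mu$ is the integrand of~\eqref{eq:cond} divided by its mean. This density tends to one in probability, and hence in $L^1(\mu)$. Therefore
\begin{equation}\label{eq:loc}
\eps(u_i-u_3)\to\ln4\in(1,2)\quad\text{in probability},\qquad i=1,2 .
\end{equation}

Fix $\nu>0$ and $0<\delta<\ee^{-2}$. For $\theta\in[0,2\pi]$, define a monotone metric through~\eqref{eq:rep} by
\[
h(s)=1-\ee^{-\eps s}+\delta\,\mathbf 1_{[1/\eps,\,2/\eps]}(s)\cos(\nu s+\theta)\in[0,1].
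\]
This adds $\delta W$ to the function $V$ of $f_\eps$, where $W(u)=\int_{1/\eps}^{2/\eps}\cos(\nu s+\theta)\Lambda(u,s)\dd s$. Integration by parts gives $|W|\le8/\nu$, so the new metric lies in $\mathcal F$. As $\eps\to0$, $W$ tends to zero locally uniformly. When $\eps u$ stays in a compact subset of $(1,2)$, the same integration by parts and $\int_{\mathbb R}\phi'(s)\cos(\nu s)\dd s=\pi\nu/\sinh(\pi\nu)$ give
\[
W(u)=\frac{\pi\sin(\nu u+\theta)}{\sinh(\pi\nu)}-\frac{\sin(\nu/\eps+\theta)}{\nu}+o(1).
\]
Both limits are uniform in $\theta$. Put $\delta_1=\delta\pi/\sinh(\pi\nu)$. By~\eqref{eq:loc}, the new ensemble is proportional to $\PP_{f_\eps}$ times a positive, uniformly bounded weight
\[
U_\theta=\exp\Big(-\delta_1\sum_{i=1}^2\sin\big(\nu(u_i-u_3)+\theta\big)\Big)+o(1),
\]
where the error tends to zero in probability. The average of the exponential over $\theta$ depends only on $u=u_1-u_2$, and equals $1+\frac12\delta_1^2(1+\cos\nu u)+\mathcal O(\delta_1^4)$. Proposition~\ref{p:rank}(b) thus gives
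\begin{equation}\label{eq:avg}
\lim_{\eps\to0}\frac1{2\pi}\int_0^{2\pi}\E_{f_\eps}\big[(S-s_2)U_\theta\big]\dd\theta=\frac{\delta_1^2}2\,\E_{Q_2}\big[(S-s_2)\cos\nu u\big]+\mathcal O(\delta_1^4).
\end{equation}

Under $Q_2$, the variable $u>0$ has density proportional to $\sinh^2(u/2)\cosh^{-7/2}(u/2)$, and $S=\ln(2\cosh(u/2))-(u/2)\tanh(u/2)$. The expectation on the right of~\eqref{eq:avg} is therefore the Fourier transform of a nonzero even Schwartz function that vanishes at $u=0$. Its integral over $\nu$ is zero, so it is negative for some $\nu>0$. Choose such a $\nu$, then $\delta$ small, and then $\eps$ small. By~\eqref{eq:avg}, some $\theta$ satisfies $\E_{f_\eps}[(S-s_2)U_\theta]<0$. The corresponding metric has average entropy below $s_2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Andai} Andai, A.: Volume of the quantum mechanical state space. J. Phys. A: Math. Gen. \textbf{39}, 13641 (2006)

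\bibitem{ACH} Audenaert, K., Cai, L., Hansen, F.: Inequalities for quantum skew information. Lett. Math. Phys. \textbf{85}, 135--146 (2008)

\bibitem{Borodin} Borodin, A.: Biorthogonal ensembles. Nucl. Phys. B \textbf{536}, 704--732 (1999)

\bibitem{DL} Dawson, D.A., Li, Z.: Stochastic equations, flows and measure-valued processes. Ann. Probab. \textbf{40}, 813--857 (2012)

\bibitem{FW} Forrester, P.J., Wang, D.: Muttalib-Borodin ensembles in random matrix theory -- realisations and correlation functions. Electron. J. Probab. \textbf{22}, 1--43 (2017)

\bibitem{FOT} Fukushima, M., Oshima, Y., Takeda, M.: Dirichlet Forms and Symmetric Markov Processes, 2nd edn. De Gruyter, Berlin (2011)

\bibitem{GM} Gei\ss, C., Manthey, R.: Comparison theorems for stochastic differential equations in finite and infinite dimensions. Stochastic Process. Appl. \textbf{53}, 23--35 (1994)

\bibitem{Hansen} Hansen, F.: Characterization of symmetric monotone metrics on the state space of quantum systems. Quantum Inf. Comput. \textbf{6}, 597--605 (2006)

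\bibitem{HWWF} Huang, Y., Wei, L.-F., Wei, L., Forrester, P.J.: Difference equations of average entropies. arXiv:2608.27829

\bibitem{KR} Karlin, S., Rinott, Y.: Classes of orderings of measures and related correlation inequalities I. J. Multivariate Anal. \textbf{10}, 467--498 (1980)

\bibitem{MOA} Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer, New York (2011)

\bibitem{Miller} Miller, H.J.D.: Entropy-based random quantum states. arXiv:2511.01988

\bibitem{Muttalib} Muttalib, K.A.: Random matrix models with additional interactions. J. Phys. A: Math. Gen. \textbf{28}, L159 (1995)

\bibitem{Page} Page, D.N.: Average entropy of a subsystem. Phys. Rev. Lett. \textbf{71}, 1291--1294 (1993)

\bibitem{Petz} Petz, D.: Monotone metrics on matrix spaces. Linear Algebra Appl. \textbf{244}, 81--96 (1996)

\bibitem{RY} Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd edn. Springer, Berlin (1999)

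\bibitem{SK} Sarkar, A., Kumar, S.: Bures-Hall ensemble: spectral densities and average entropies. J. Phys. A: Math. Theor. \textbf{52}, 295203 (2019)

\bibitem{Slater} Slater, P.B.: Comparative noninformativities of quantum priors based on monotone metrics. Phys. Lett. A \textbf{247}, 1--8 (1998)

\bibitem{SW} Sohail, Wei, L.: Average entropy of Bogoliubov-Kubo-Mori random state ensemble. arXiv:2606.17960

\bibitem{SV} Stroock, D.W., Varadhan, S.R.S.: Multidimensional Diffusion Processes. Springer, Berlin (1979)

\bibitem{Wei} Wei, L.: Proof of Sarkar-Kumar's conjectures on average entanglement entropies over the Bures-Hall ensemble. J. Phys. A: Math. Theor. \textbf{53}, 235203 (2020)

\end{thebibliography}
\end{document}
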